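# Polynomial-Time Classification from Positive, Unlabeled and Diversely Biased Negative Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Biased negative (bN) data are usually treated as a weak substitute for representative negative data. We show that they can be far more useful. Suppose that the negative class consists of $k$ latent categories, and that labeled negatives come from sources which mix these categories in different, unknown proportions. Given positive data, unlabeled data and only two negatives per source, we learn every DNF formula under every test distribution in polynomial time, provided that the proportions are non-degenerate. From unbiased data the same task is hard under a standard cryptographic assumption. The algorithm is an iterated example-weighting scheme that never estimates the categories. It also learns unions of affine subspaces, and it rejects no positive input. For fixed $k$, a second algorithm learns intersections of $k$ halfspaces in polynomial time. Reductions show that two examples per source, inverse-polynomial diversity and $\Omega(k)$ sources are each necessary.

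## 1 Introduction

In many classification problems the positive (P) class is one coherent concept, whereas the negative (N) class is a collection of unrelated categories. Each annotator, site or corpus that supplies negatives favors some categories over others. Hsieh, Niu and Sugiyama (2019) introduced learning from P, unlabeled (U) and biased negative data, called PUbN learning, for this situation. In their experiments the bias is a change in the proportions of latent categories, and bN data improve on learning from P and U data alone.

Their error bound does not say what the bN data contribute. Statistically, P and U data already give an unbiased risk estimator (du Plessis et al., 2014), and earlier work found that bN data can hurt (Li et al., 2010). Hsieh et al. also remark that they know no general method for shifts of latent proportions that avoids modeling the data distribution.

Our starting point is one of their baselines, PU→PN, which trains two simple classifiers and intersects them. It suggests that the bias reveals how the N class is assembled, which an unbiased sample conceals. We show that this information makes a classical intractable problem tractable. We prove three results.

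1. Unions of $k$ affine subspaces, and hence $k$-term DNF formulas, are learnable from diversely biased negatives in time polynomial in $k$ and the dimension $d$. The distribution inside each category is arbitrary, and the proportions are unknown.
2. For fixed $k$, intersections of $k$ concepts from any class that is efficiently learnable by statistical queries are learnable in polynomial time.
3. The advantage for DNF disappears with one example per source, with negligible diversity, or with $o(k)$ sources, however they are chosen.

**Relation with PAC Learning.** Valiant (1984) asked whether DNF is efficiently learnable. Klivans and Servedio (2004) gave a distribution-free algorithm with running time $2^{\tilde O(d^{1/3})}$. Daniely and Vardi (2021) ruled out polynomial time for any unbounded number of terms, assuming local pseudorandom generators. Polynomial time is known with membership queries or random walks under the uniform distribution (Jackson, 1997; Bshouty et al., 2005), and under smoothed product distributions (Kalai et al., 2009).

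The closest model to ours is that of Yang et al. (2013), whose learner may ask how many terms two examples share. They learn general DNF under the uniform distribution, and restricted DNF under general distributions. Corollary 2 removes both restrictions. For intersections of halfspaces, polynomial time is open already for $k=2$ (Diakonikolas et al., 2026). Alman et al. (2026) give a subexponential algorithm.

**Relation with Mixture Learning.** Groups of samples from a common component identify nonparametric mixtures, but groups of size $2k-1$ are needed in general (Rabani et al., 2014; Vandermeulen and Scott, 2015). Lee et al. (2013) use samples with different proportions to separate disjoint components, given a classification oracle. Balcan and Blum (2010) learn a halfspace from conditionally independent pairs when there are two classes. In mixed linear regression, Kong et al. (2020) and Jain et al. (2023) estimate low-rank moment matrices from pairs, as we do. They also require distributional assumptions and larger batches.

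**Relation with Dataset Shift.** Medvedev et al. (2026) show that a well-chosen training distribution can make learning tractable. Our shift is not designed. It may be unknown and slight, and it may even vanish on average over the sources.

## 2 Problem Setting

We recall the usual formulations and then allow the bN data to come from several sources.

### 2.1 PN and PU Classification

Inputs $x$ lie in the unit ball of $\mathbb R^d$, and labels are $y\in\{\pm1\}$. Let $p_{\rm P}$ and $p_{\rm N}$ be the class-conditional distributions. The prior $\pi=p(y=+1)$ is known, and U data follow $p=\pi p_{\rm P}+(1-\pi)p_{\rm N}$. Put
$$\nu=(1-\pi)p_{\rm N}=p-\pi p_{\rm P},\qquad \nu(\varphi)=\int\varphi\,d\nu .$$
The risk of a classifier $g$ is $R(g)=\pi\,p_{\rm P}(g=-1)+\nu(g=+1)$. Every integral $\nu(\varphi)$ of a bounded function can be estimated from P and U data.

### 2.2 PUbN Classification

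As in the experiments of Hsieh et al., there are latent categories $z\in\{1,\dots,k\}$ with distributions $p_z$, and
$$\nu=\sum_z a_zp_z,\qquad a_z\ge0 .$$
A *source* is a probability vector $\theta\in\mathbb R^k$. It produces bN data from $p_\theta=\sum_z\theta_zp_z$. We allow categories with $a_z=0$. They contaminate the sources and are absent at test time.

### 2.3 PUbN Classification with Several Sources

Now let $\theta$ be random. A *bN pair* $(x,x')$ consists of two independent draws from $p_\theta$, for a fresh $\theta$. With finitely many large sources, we form a pair by picking a source uniformly. The learner receives P data, U data and bN pairs. It never sees $a$, $\theta$ or $z$. Write $C=\mathbb E[\theta\theta^\top]$.

**Assumption 1 (diversity).** For a known $\kappa\in(0,1]$, we have $aa^\top+C\succeq\kappa\,\mathrm{diag}(a)^2$.

The assumption holds in the following cases.

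- *Fixed sources.* If the matrix with rows $a,\theta^1,\dots,\theta^m$ has $k$-th singular value $\sigma>0$, we can take $\kappa=\min\{1,\sigma^2/m\}$. Thus $k-1$ sources can suffice.
- *Sources that are unbiased on average.* Let $q=a/(1-\pi)$. Let $\theta$ be the $z$-th unit vector with probability $\kappa q_z$, and let $\theta=q$ otherwise. Then $C\succeq\kappa\,\mathrm{diag}(q)\succeq\kappa\,\mathrm{diag}(a)^2$.
- *A category that is never labeled.* Suppose that $\theta_k=0$ always, and that $C\succeq\kappa_0\,\mathrm{diag}(a_1,\dots,a_{k-1},0)^2$ with $\kappa_0\le1$. Cauchy–Schwarz gives $(a_kv_k)^2\le k[(a^\top v)^2+\sum_{z<k}(a_zv_z)^2]$ for all $v$. So we can take $\kappa=\kappa_0/(k+1)$.

**Assumption 2 (geometry).** Each $p_z$ with $a_z>0$ is supported on an unknown affine subspace $L_z$. For a known $\gamma\in(0,1]$, the distribution $p_{\rm P}$ is supported on
$$\mathcal P_\gamma=\{x:\ \|x\|\le1,\ \mathrm{dist}(x,L_z)\ge\gamma\text{ whenever }a_z>0\}.$$

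The subspaces may intersect and may have any dimension.

The main example is a *DNF instance*. Here the inputs lie in $\{0,1\}^d$, and $p_{\rm P}$ is supported on the falsifying assignments of a DNF formula $F$. Each $p_z$ with $a_z>0$ is supported on one term of $F$. Any distribution labeled by a $k$-term DNF has this form, since each satisfying input can be assigned to a term that it satisfies.

## 3 Method

We describe the moments that pairs reveal, build the algorithm from them, and bound its error. Proofs are in the appendix. Matrix norms and inner products are Frobenius unless marked otherwise.

### 3.1 Weighted Moments

Let $M\in\mathbb R^{(k+1)\times k}$ consist of the row $a^\top$ placed above $C^{1/2}$. For a bounded weight function $\varphi$, which may take negative values, define
$$h(\varphi)=M\,(\mathbb E_{p_z}\varphi)_{z\le k}\in\mathbb R^{k+1}.$$
With $e=(1,0,\dots,0)^\top\in\mathbb R^{k+1}$, we have
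$$\langle e,h(\varphi)\rangle=\nu(\varphi),\qquad \langle h(\varphi),h(\psi)\rangle=\nu(\varphi)\nu(\psi)+\mathbb E[\varphi(x)\psi(x')].$$
The data therefore determine these vectors up to an orthogonal map that fixes $e$.

Write $\tilde x=(1,x)$, with coordinates indexed by $0,\dots,d$, and set
$$T(\varphi)=\big[h(\varphi\tilde x_0),\dots,h(\varphi\tilde x_d)\big]\in\mathbb R^{(k+1)\times(d+1)} .$$
We identify this matrix space with $\mathbb R^n$, where $n=(k+1)(d+1)$. Since $\|\tilde x\|^2\le2$,
$$\|T(\varphi)\|^2=\|\nu(\varphi\tilde x)\|^2+\mathbb E_\theta\|\mathbb E_{p_\theta}[\varphi\tilde x]\|^2\le4\|\varphi\|_\infty^2.\tag{1}$$

**Theorem 1.**

(i) *Under Assumptions 1 and 2, every $x\in\mathcal P_\gamma$ has a matrix $U$ such that*
$$U\tilde x=e,\qquad\|U\|^2\le\frac{12k}{\kappa\gamma^2},\qquad\langle U,T(\varphi)\rangle=0\ \text{ for every bounded }\varphi .$$

(ii) *Let $f$ be a $\{0,1\}$-valued function, and let $V$ be a bounded matrix-valued function with $V(x)\tilde x=f(x)e$ for all $x$. Then the linear map $A:W\mapsto T(\langle W,V(\cdot)\rangle)$ on $\mathbb R^n$ has trace $\nu(f)$.*

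By (i), every positive input has a certificate that no weighting of the data refutes. We accept an input if it has a certificate that survives the weightings tried so far.

Part (ii) tells us which weightings to try next. If many negatives are still accepted, then $A$ has a large trace, and hence a large eigenvalue. We will see that the entries of the current certificates, used as example weights, must then produce a moment in a new direction. There are only $n$ dimensions, so this cannot happen often.

### 3.2 Implementation

For a target error $\varepsilon\in(0,1)$, set
$$B=\Big\lceil\frac5\gamma\sqrt{\frac k\kappa}\,\Big\rceil,\qquad\beta=\frac{\varepsilon^4}{12B^4n^4},\qquad J=\Big\lceil3n\log_2\frac n\beta\Big\rceil .$$

**Algorithm 1.** Start with an empty list of weight functions. For $r=1,\dots,J$, with current list $\varphi_1,\dots,\varphi_t$, do the following.

- **Step 1.** From fresh P data, U data and bN pairs, compute estimates $\hat T_1,\dots,\hat T_t$ of $T(\varphi_1),\dots,T(\varphi_t)$, up to a common orthogonal map.
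- **Step 2.** Define
$$Q_r(U)=\|U\|^2+\frac1\beta\sum_{s\le t}\langle U,\hat T_s\rangle^2,\qquad U_r(x)=\operatorname*{arg\,min}_{U:\ U\tilde x=e}Q_r(U),$$
and let $f_r(x)=\mathbb 1[Q_r(U_r(x))\le B^2]$.
- **Step 3.** Append to the list the $n$ entries of the function $x\mapsto f_r(x)U_r(x)/B$.

Return $\hat g$, where $\hat g(x)=+1$ if and only if $f_r(x)=1$ for all $r$.

**Estimating the Moments.** In Step 1, the first row of each $\hat T_s$ is a difference of U and P averages. The other rows come from a rank-$k$ factorization of the empirical Gram matrix of the pairs. Lemma 1 gives the details. Once $Q_r$ is stored, evaluating $U_r(x)$ takes one linear system and does not involve earlier rounds.

The score in Step 2 resembles a regularized Christoffel function (Lasserre and Pauwels, 2019). We measure progress by determinant doubling, a standard device (see, e.g., Abbasi-Yadkori et al., 2011).

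### 3.3 Error Bound

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 uses a number of samples and operations polynomial in $d$, $k$, $1/\kappa$, $1/\gamma$, $1/\varepsilon$ and $\log(1/\delta)$. With probability at least $1-\delta$,*
$$\hat g(x)=+1\ \text{ for every }x\in\mathcal P_\gamma,\qquad\text{and}\qquad R(\hat g)=\nu(\hat g=+1)\le\varepsilon .$$

**Corollary 1.** *Every DNF instance that satisfies Assumption 1 can be learned to risk $\varepsilon$, with probability $1-\delta$, in time $\mathrm{poly}(d,k,1/\kappa,1/\varepsilon,\log(1/\delta))$. The classifier is correct on every falsifying assignment of $F$.*

*Suppose instead that $j\ge1$ categories occur in no source, and that $C\succeq\kappa\,\mathrm{diag}(a)^2$ holds on the remaining categories. Then the same conclusion holds with $(2d+1)^j$ in place of $d$.*

The first conclusion of Theorem 2 is pointwise, so it survives any shift of the P distribution within $\mathcal P_\gamma$. The polynomial has high degree, and we have not optimized it.

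### 3.4 Learning from One Class Revisited

When $\pi=0$, the algorithm needs no P data. It then estimates the support of an arbitrary distribution on a union of subspaces. The set $\{\hat g=-1\}$ carries mass at least $1-\varepsilon$ and lies within distance $\gamma$ of $\bigcup_zL_z$. This covers noiseless mixtures of linear regressions with arbitrary bounded covariates. It also applies to the query model of Yang et al. (2013).

**Corollary 2.** *DNF is PAC learnable in polynomial time under every distribution if the learner may ask, for any two sampled satisfying assignments, how many terms they both satisfy.*

### 3.5 Other Base Classes

A class is *efficiently SQ learnable* if it has a polynomial-time distribution-free learner that uses only expectations of efficiently computable functions $\psi(x,y)\in[-1,1]$, each up to an inverse-polynomial tolerance (Kearns, 1998). Halfspaces on $\{0,1\}^d$ have this property, with no margin condition (Blum et al., 1998).

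**Theorem 3.** *Fix $k$ and an efficiently SQ learnable class $\mathcal C$. Suppose that Assumption 1 holds. Suppose also that for each $z$ with $a_z>0$, some member of $\mathcal C$ equals $+1$ almost surely under $p_{\rm P}$ and $-1$ almost surely under $p_z$. Then risk $\varepsilon$ is achievable with probability $1-\delta$ in time $\mathrm{poly}(d,1/\kappa,1/\varepsilon,\log(1/\delta))$, where the degree depends on $k$.*

For $k=2$ a single source can satisfy Assumption 1. Intersections of two halfspaces are then learnable in the original PUbN setting, with one bN set.

## 4 What Makes bN Data Help?

Each ingredient of the model is needed. In this section, learners are required to succeed with probability $3/4$.

**Theorem 4.** *Consider DNF instances with $k$ categories.*

(a) *A polynomial-time learner that sees only one example per source yields a polynomial-time PAC learner for $k$-term DNF. This holds even if it works only for $\kappa=1$.*

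(b) *The same follows from a learner that sees pairs and runs in time $\mathrm{poly}(d,k,1/\varepsilon)\,\kappa^{-c}$ for some $c<1$.*

(c) *Fix any $\pi>0$, any $a$ with smallest entry $a_{\min}>0$, and any $m$ sources. A polynomial-time learner for these proportions, even one that knows them, yields a PAC learner for DNF with $\lceil k/(m+1)\rceil$ terms. Its running time is polynomial in $d$, $k$, $1/\varepsilon$, $1/\pi$ and $1/a_{\min}$. It takes as advice $m+2$ numbers that depend only on the proportions.*

(d) *From unbiased P and N data, the conclusion of Corollary 1 with $\varepsilon=1/4$ and $k=d-1$ requires $\Omega(2^d)$ examples, whatever the running time.*

Assuming local pseudorandom generators with polynomial stretch, DNF with $\omega(1)$ terms is not efficiently PAC learnable (Daniely and Vardi, 2021, Theorem 3.1). The learners in (a) and (b) then do not exist.

If the generators resist polynomial-size circuits, (c) also rules out $m=o(k)$ sources whenever $\pi$ and $a_{\min}$ are inverse-polynomial. Since $k-1$ sources can suffice, the number of sources needed is $\Theta(k)$. Part (d) needs no hardness assumption.

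## 5 Conclusion

Variation in the bias of negative data is a computational resource. Two examples per source make DNF formulas and unions of subspaces learnable in polynomial time, with no model for the distribution inside a category. Our results concern the realizable case. It remains open whether intersections of halfspaces can be learned in this model in time polynomial in $k$.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

(i) Assumption 1 says that $\|Mv\|^2\ge\kappa\|\mathrm{diag}(a)v\|^2$ for all $v$. So $Mv\mapsto\mathrm{diag}(a)v$ is a well-defined linear map of norm at most $\kappa^{-1/2}$. Extend it by zero on the orthogonal complement of the range of $M$, and call it $Z^\top$. Then
$$M^\top Z=\mathrm{diag}(a),\qquad\|Z\|_{\rm op}\le\kappa^{-1/2}.\tag{2}$$

Fix $x\in\mathcal P_\gamma$. For $a_z>0$, let $x_z$ be the projection of $x$ on $L_z$, and let $u_z$ be the unit vector along $x-x_z$. Let $w_z\in\mathbb R^{d+1}$ be the coefficient vector of the affine function
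$$x'\mapsto\frac{\langle u_z,x'-x_z\rangle}{\|x-x_z\|}.$$
This function vanishes on $L_z$ and equals $1$ at $x$. Since $L_z$ meets the unit ball, $|\langle u_z,x_z\rangle|\le1$. Hence $\|w_z\|^2\le2/\gamma^2$. For $a_z=0$, take $w_z=b$, where $b=(1,0,\dots,0)^\top\in\mathbb R^{d+1}$.

Let $Y$ have rows $w_z^\top$, so that $Y\tilde x$ is the all-ones vector $\mathbf 1$. Put
$$U=ZY+(e-Z\mathbf 1)b^\top .$$
Then $U\tilde x=e$, and
$$\|U\|\le\frac{\sqrt{2k/\kappa}}\gamma+1+\sqrt{k/\kappa}\le\frac{2+\sqrt2}{\gamma}\sqrt{k/\kappa},$$
where $(2+\sqrt2)^2<12$. Since $M^\top e=a=M^\top Z\mathbf 1$, we have $M^\top U=\mathrm{diag}(a)Y$. Therefore
$$\langle U,T(\varphi)\rangle=\sum_za_z\,\mathbb E_{x'\sim p_z}[\varphi(x')\,w_z^\top\tilde x']=0 .$$

(ii) We compute the trace in the basis of matrix units and use the linearity of $h$:
$$\operatorname{tr}A=\sum_{j,i}h_j(V_{ji}\tilde x_i)=\sum_jh_j\big((V\tilde x)_j\big)=\langle e,h(f)\rangle=\nu(f).\qquad\square$$

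### A.2 Proof of Theorem 2

The first lemma implements Step 1. For a vector-valued function $\Psi$, let $h(\Psi)$ be the matrix with columns $h(\Psi_i)$.

**Lemma 1.** *Let $\|\Psi(x)\|^2\le S$ for all $x$, where $S\ge1$, and let $\beta,\delta'\in(0,1)$. Put $\ell=1+\sqrt{2\ln(3/\delta')}$. From $N\ge(16kS\ell/\beta)^2$ samples of each kind, we can compute in polynomial time a matrix $\hat H$ with the following property. With probability at least $1-\delta'$, there is an orthogonal matrix $O$ with $Oe=e$ and*
$$\|\hat H-O\,h(\Psi)\|^2\le\beta .$$

*Proof.* Put $\eta=\beta/(8k)$. The first row of $h(\Psi)$ is $\nu(\Psi)^\top$. The other rows form a matrix $G$ with $G^\top G=\Gamma:=\mathbb E[\Psi(x)\Psi(x')^\top]$. Let $\hat\nu$ be the U average of $\Psi$ minus $\pi$ times its P average. Let $\hat\Gamma$ be the symmetrized average of $\Psi(x)\Psi(x')^\top$ over the pairs.

An average of $N$ i.i.d. vectors of norm at most $c$ has expected distance at most $c/\sqrt N$ from its mean. By McDiarmid's inequality, this distance exceeds $c\ell/\sqrt N$ with probability at most $\delta'/3$. So with probability at least $1-\delta'$,
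$$\|\hat\nu-\nu(\Psi)\|\le\eta,\qquad\|\hat\Gamma-\Gamma\|\le\eta .$$

By a truncated eigendecomposition, compute a matrix $\hat G$ with $k$ rows that minimizes $\|\hat G^\top\hat G-\hat\Gamma\|$ up to an additive $\eta$. Then $\hat G^\top\hat G-\Gamma$ has norm at most $3\eta$ and rank at most $2k$. Its nuclear norm $\|\cdot\|_*$ is therefore at most $3\sqrt{2k}\,\eta$.

Write $|G|=(G^\top G)^{1/2}$. Polar decomposition gives $\|\hat GG^\top\|_*=\big\||\hat G||G|\big\|_*\ge\operatorname{tr}(|\hat G||G|)$. Minimizing over orthogonal $O'$, we get
$$\min_{O'}\|\hat G-O'G\|^2=\|\hat G\|^2+\|G\|^2-2\|\hat GG^\top\|_*\le\big\||\hat G|-|G|\big\|^2\le\|\hat G^\top\hat G-\Gamma\|_* .$$
The last step is the inequality of Powers and Størmer (1970): $\|X^{1/2}-Y^{1/2}\|^2\le\|X-Y\|_*$ for positive semidefinite $X,Y$.

Stack $\hat\nu^\top$ above $\hat G$, and take $O=\mathrm{diag}(1,O')$. The squared error is at most $\eta^2+3\sqrt{2k}\,\eta\le\frac9{16}\beta$. Finally, round the entries to rationals of polynomial length, with total error at most $\sqrt\beta/4$. $\square$

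In round $r$, we apply Lemma 1 with $\delta'=\delta/J$ to the vector $\Psi$ of all products $\varphi_s\tilde x_i$. The weights appended in one round have squared sum $f_r\|U_r\|^2/B^2\le1$, so we can take $S=2J$. Each round uses fresh data. Hence, with probability at least $1-\delta$, every round has an orthogonal $O$ with
$$Oe=e,\qquad\sum_s\|\hat T_s-O\,T(\varphi_s)\|^2\le\beta.\tag{3}$$
We work on this event from now on.

**Lemma 2.** *In every round, $f_r=1$ on $\mathcal P_\gamma$.*

*Proof.* Let $U$ be the certificate of $x$ from Theorem 1(i). Then $OU\tilde x=e$, and $\langle OU,\hat T_s\rangle=\langle OU,\hat T_s-OT(\varphi_s)\rangle$. By (3),
$$Q_r(OU)\le2\|U\|^2\le\frac{24k}{\kappa\gamma^2}\le B^2.\qquad\square$$

To measure progress, view each $T(\varphi_s)$ as a vector in $\mathbb R^n$ and define
$$\Lambda_r=\beta I+\sum_sT(\varphi_s)T(\varphi_s)^\top ,$$
where the sum runs over the list at the start of round $r$.

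**Lemma 3.** *If $\nu(f_r)>\varepsilon$, then $\det\Lambda_{r+1}\ge2\det\Lambda_r$.*

*Proof.* Let $V(x)=f_r(x)O^\top U_r(x)$, so that $V(x)\tilde x=f_r(x)e$. When $f_r(x)=1$, (3) gives
$$\sum_s\langle V(x),T(\varphi_s)\rangle^2\le2\sum_s\langle U_r(x),\hat T_s\rangle^2+2\beta\|U_r(x)\|^2=2\beta Q_r(U_r(x))\le2\beta B^2 .$$
Also $\|V(x)\|\le B$. Thus, for all $x$,
$$\langle V(x),\Lambda_rV(x)\rangle\le3\beta B^2.\tag{4}$$

Let $A$ be the map of Theorem 1(ii) for this $V$. Its trace exceeds $\varepsilon$, so it has a complex eigenvalue of modulus greater than $\varepsilon/n$. Hence $\|A^2\|_{\rm op}\ge(\varepsilon/n)^2$.

On the other hand, (1), Cauchy–Schwarz and (4) give, for every $W$,
$$\|A^2W\|=\|T(\langle AW,V(\cdot)\rangle)\|\le2\sup_x|\langle AW,V(x)\rangle|\le2\sqrt{3\beta}\,B\,\|\Lambda_r^{-1/2}AW\| .$$
It follows that
$$\|\Lambda_r^{-1/2}A\|_{\rm op}^2\ge\frac{(\varepsilon/n)^4}{12\beta B^2}=B^2 .$$

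The new weight functions are $\langle O^\top E,V(\cdot)\rangle/B$, where $E$ ranges over the matrix units. The matrices $O^\top E$ form an orthonormal basis, so $\Lambda_{r+1}=\Lambda_r+AA^\top/B^2$. Therefore
$$\frac{\det\Lambda_{r+1}}{\det\Lambda_r}=\det\Big(I+B^{-2}\Lambda_r^{-1/2}AA^\top\Lambda_r^{-1/2}\Big)\ge2.\qquad\square$$

Suppose that $\nu(f_r)>\varepsilon$ in all $J$ rounds. The final list has $nJ$ functions, each bounded by $1$. By (1), $\operatorname{tr}\Lambda_{J+1}\le n\beta+4nJ$. Lemma 3 and the AM–GM inequality give
$$2^J\le\det(\Lambda_{J+1}/\beta)\le(1+4J/\beta)^n .$$
Let $u=\log_2(n/\beta)$, which is at least $7$. Since $J\le4nu$, we have $1+4J/\beta\le17u2^u\le2^{2u}$. Hence $J\le2nu$, which contradicts $J\ge3nu$.

So some round has $\nu(f_r)\le\varepsilon$, and thus $\nu(\hat g=+1)\le\varepsilon$. Lemma 2 gives $\hat g=+1$ on $\mathcal P_\gamma$.

The quantities $J$, $1/\beta$ and $N$ are polynomial in the stated parameters. For rational inputs, the rounding in Lemma 1 keeps the description of each $Q_r$ of polynomial length, and Steps 2 and 3 are exact rational computations. $\square$

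### A.3 Proofs of Corollaries 1 and 2

**Corollary 1.** Replace $x$ by $x/d$. A term fixes some coordinates, so it defines an affine subspace. A falsifying assignment of $F$ is at distance at least $1/d$ from each such subspace. Apply Theorem 2 with $\gamma=1/d$.

For the second claim, merge the $j$ unlabeled categories into one. By the third example of Section 2.3, Assumption 1 holds with $\kappa/(k+1)$. Represent an input by the values of all conjunctions of at most $j$ literals. There are at most $(2d+1)^j$ of these.

Each category is now supported on a union of at most $j$ terms. Let $L_z$ be the subspace on which all conjunctions that vanish on this union are zero. A falsifying assignment violates one literal of each term. The conjunction of the negations of these literals equals $1$ at that assignment and vanishes on the union. Rescale as before and apply Theorem 2. $\square$

**Corollary 2.** We may assume that satisfying assignments have probability $\Omega(\varepsilon)$, since otherwise a constant hypothesis suffices. Let $\mathcal D$ be their conditional law, and let $K(x,x')$ be the number of shared terms. Let $c_z$ be the $\mathcal D$-probability of term $z$, and put $s=\sum_zc_z\in[1,k]$. Take $\pi=0$ and $a_z=c_z/s$, and let $p_z$ be $\mathcal D$ conditioned on term $z$ (arbitrary if $c_z=0$).

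Keeping $x\sim\mathcal D$ with probability $K(x,x)/k$ produces a sample of $\nu$. Keeping an independent pair with probability $K(x,x')/k$ produces a bN pair in which $\theta$ is the $z$-th unit vector with probability
$$\frac{c_z^2}{\sum_{z'}c_{z'}^2}\ge a_z^2 .$$
So $\kappa=1$. Both acceptance rates are at least $1/k^2$. Since $\mathcal D\le k\nu$, Corollary 1 with accuracy $\varepsilon/k$ gives the result. $\square$

### A.4 Proof of Theorem 3

Call $z$ *heavy* if $a_z\ge\varepsilon/(4k)$. For heavy $z$, let $\lambda_z$ be the $z$-th column of $Z$ in (2), divided by $a_z$. Then
$$\langle\lambda_z,h(\varphi)\rangle=\mathbb E_{p_z}\varphi,\qquad\|\lambda_z\|\le L:=\frac{4k}{\varepsilon\sqrt\kappa}.$$

We aim to run the SQ learner, with error $\varepsilon/(8k)$, on the balanced problem of $p_{\rm P}$ against $p_z$. The intersection of the resulting hypotheses over all heavy $z$ has risk at most $k\cdot\varepsilon/(4k)+\varepsilon/4=\varepsilon/2$.

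Let $\tau\le1$ be the learner's tolerance. The P part of a query is estimated by sampling. It remains to supply $\mathbb E_{p_z}\varphi$ within $\tau$ for queries $|\varphi|\le1$.

In this proof, put $\beta=(\tau/(12L))^2$. We keep a list $\varphi_1,\dots,\varphi_t$, initially empty, and write $\Lambda=\beta I+\sum_sh(\varphi_s)h(\varphi_s)^\top$. Note that $\|h(\varphi_s)\|^2\le2$. The algorithm works in phases.

*Starting a phase.* Apply Lemma 1 to the list to get $\hat H$, which satisfies $\|\hat H\|\le\sqrt{2t}+1$. Take a net of the ball of radius $L$ in $\mathbb R^{k+1}$, with covering radius $\tau/(12\sqrt{2t}+12)$. For each net point $\lambda$, put $v=\hat H^\top\lambda$ and run the learner, cutting it off at its time bound. For heavy $z$, the net point nearest to $O\lambda_z$ satisfies
$$\|v-(\mathbb E_{p_z}\varphi_s)_s\|\le\tau/12+L\sqrt\beta=\tau/6.\tag{5}$$

*Answering a query $\varphi$.* Apply Lemma 1 afresh to $(\varphi_1,\dots,\varphi_t,\varphi)$, obtaining columns $\hat h_1,\dots,\hat h_t,\hat h$. Minimize
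$$\|c\|^2+\beta^{-1}\Big\|\hat h-\sum_sc_s\hat h_s\Big\|^2\tag{6}$$
over $c\in\mathbb R^t$. If the minimum is at most $7$, answer $c^\top v$. Otherwise append $\varphi$ to the list and start a new phase.

*Accuracy.* When we answer,
$$\Big\|h(\varphi)-\sum_sc_sh(\varphi_s)\Big\|\le\sqrt{7\beta}+\sqrt{8\beta}\le6\sqrt\beta .$$
At a net point satisfying (5), the answer is therefore within $6L\sqrt\beta+\sqrt7\,\tau/6\le\tau$ of $\mathbb E_{p_z}\varphi$.

*Number of phases.* With the true vectors in (6), the minimum equals $h(\varphi)^\top\Lambda^{-1}h(\varphi)$. If this is at most $1$, the estimated minimum is at most $1+(1+\sqrt2)^2<7$. So each appended function at least doubles $\det\Lambda$. It follows that $2^t\le(1+2t/\beta)^{k+1}$, and hence $t=O(k\log(k/\beta))$. Thus some phase runs to completion.

*Confidence.* The number of estimation calls is polynomial for fixed $k$, so we can make all of them succeed with probability $1-\delta/3$. A run with valid answers ends with a bad hypothesis with probability at most $1/3$. We repeat each run logarithmically many times and take a union bound over phases and heavy categories. Except with further probability $\delta/3$, the completed phase then lists a good hypothesis for every heavy $z$.

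*Selection.* There are polynomially many intersections of at most $k$ listed hypotheses. From fresh data, estimate
$$R(g)=2\pi\,p_{\rm P}(g=-1)+p(g=+1)-\pi$$
for all of them within $\varepsilon/4$, with probability $1-\delta/3$. The empirical minimizer has risk at most $\varepsilon$. $\square$

### A.5 Proof of Theorem 4

For (a) to (c), take a PAC instance whose target has $r$ terms. We may assume that both labels have probability $\Omega(\varepsilon)$, so that each class can be sampled. Let $\mathcal D_{\rm P}$ be the law of the falsifying assignments. Write the law of the satisfying assignments as $\mathcal D_{\rm N}=\sum_{l\le r}w_l\mathcal D_l$, with $\mathcal D_l$ supported on term $l$. We always take $p_{\rm P}=\mathcal D_{\rm P}$. It suffices to reach error $\varepsilon$ on each class with constant probability, which repetition and validation amplify.

(a) Take $r=k$, $\pi=1/2$, $a=w/2$ and $p_z=\mathcal D_z$. Use the second example of Section 2.3 with $\kappa=1$. A single example from a fresh source has law $\mathcal D_{\rm N}$, so all the data can be simulated. Run the learner with accuracy $\varepsilon/2$.

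(b) Use the same example with a general $\kappa$. Then $N$ pairs are within total variation distance $N\kappa$ of $N$ pairs of independent draws from $\mathcal D_{\rm N}$. Since $N\le\mathrm{poly}(d,k,1/\varepsilon)\,\kappa^{-c}$, an inverse-polynomial $\kappa$ makes $N\kappa\le1/20$. The learner then runs in polynomial time and succeeds on independent pairs with probability at least $0.7$.

(c) Encode $x$ as $(x,\mathbf 1-x)\in\{0,1\}^{2d}$. All terms become monotone, so the all-ones point satisfies every term. Let $\Delta$ be the point mass at that point.

Tverberg's theorem (1966) states that any $(r-1)(m+1)+1$ or more points of $\mathbb R^m$ can be partitioned into $r$ parts whose convex hulls share a point. Apply it with $r=\lceil k/(m+1)\rceil$ to the $k$ points $\xi^z=(\theta^1_z,\dots,\theta^m_z)/a_z$. We obtain parts $I_1,\dots,I_r$, a point $\xi$, and weights $\alpha_z\ge0$ with
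$$\sum_{z\in I_l}\alpha_z=1,\qquad\sum_{z\in I_l}\alpha_z\xi^z=\xi\qquad\text{for every }l.$$

For $z\in I_l$, set $s_z=a_{\min}\alpha_zw_l/a_z\in[0,1]$ and $p_z=s_z\mathcal D_l+(1-s_z)\Delta$. This is a DNF instance, and
$$\nu=a_{\min}\mathcal D_{\rm N}+(1-\pi-a_{\min})\Delta,\qquad p_{\theta^j}=a_{\min}\xi_j\,\mathcal D_{\rm N}+(1-a_{\min}\xi_j)\Delta .$$
Given $\pi$, $a_{\min}$ and $\xi$, all the data can be simulated from PAC examples. Risk $\varepsilon\min\{\pi,a_{\min}\}$ gives error at most $\varepsilon$ on each class.

(d) Let $w$ be uniform on $\{0,1\}^{d-1}$, and let
$$F=\bigvee_{i<d}(x_d=0\ \wedge\ x_i\ne w_i).$$
Let $p_{\rm N}$ be uniform on the satisfying assignments, which form the face $\{x_d=0\}$ without the point $(w,0)$. Let $p_{\rm P}$ be a fixed point mass with $x_d=1$. A successful classifier labels $(w,0)$ positive, and it labels at most a fraction $1/4+2^{1-d}$ of the face positive.

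Replace the $N$ negative examples by uniform points of the whole face. This changes their law by at most $N2^{1-d}$ in total variation, and it makes the output independent of $w$. The success probability is therefore at most $1/4+(N+1)2^{1-d}$. Success with probability $3/4$ forces $N\ge2^{d-2}-1$. $\square$
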